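# Minimax Estimation of Time Use in Polygon-Network Activity Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polygon-network activity space is determined by the mean proportions of time that a person spends in mapped places and road segments. Existing error bounds for these proportions contain a misclassification bias that does not vanish as GPS records accumulate. We remove this bias at fixed GPS accuracy by pooling records within time bins and deconvolving across days. Our finite-sample bound holds for arbitrary timestamps and unknown location-dependent error variances, and it requires no smoothness of the trajectories. For $n$ days of $m$ evenly spaced records, error scale $\sigma$ and margin exponent $\alpha$, we show under mild conditions that the minimax error has exact order $n^{-1/2}+m^{-1}+\{\sigma^2/(m\log n)\}^{\alpha/(\alpha+2)}$. Our estimator attains this order without knowledge of $\alpha$, whereas the worst-case error of the existing estimator stays bounded away from zero.

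**Keywords:** activity space, deconvolution, GPS data, measurement error, minimax rate.

## 1. Introduction

This article studies how accurately GPS records can reveal the time that a person spends in each building, park and road segment of a map. These proportions describe daily life in terms of stations and the routes between them (Hägerstrand, 1970). They are hard to estimate because a record taken near a wall or a junction can fall on the wrong side of it.

Wu, Chen and Dobra (2026a) introduced the polygon-network (PN) framework for this problem. Their estimator assigns each record to the nearest map entity and weights it by the time it represents. Their Theorem 3.1 bounds its error by a misclassification variance, a misclassification bias, a boundary-crossing term and a day-to-day term of order $n^{-1/2}$. They identify the bias as an error floor, and they mention smoothing among the practical remedies without analyzing it. Wu, Chen and Dobra (2026b) give a finite-sample bound for the same estimator, which again contains the bias.

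Measurement error is classically corrected with deconvolution kernels (Carroll and Hall, 1988; Stefanski and Carroll, 1990), whose rates are logarithmic under Gaussian errors (Fan, 1991). Replication helps. Jochmans and Weidner (2018) correct the distribution of unit-level estimates for noise. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) study populations of binomial parameters, and the latter show that combining $n$ units can improve resolution by a factor $\sqrt{\log n}$. In those problems each unit has one fixed latent value. GPS records are not replicates: the person keeps moving and changes entity at unknown times.

In this paper we construct an estimator without the error floor and prove that it is optimal. Suppose that the fraction of time spent within distance $h$ of an assignment boundary is $O(h^\alpha)$. Under the conditions of Corollary 3.1 and Theorem 4.1, the minimax error has order

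$$
\frac1{\sqrt n}+\frac1m+\left(\frac{\sigma^2}{m\log n}\right)^{\alpha/(\alpha+2)}. \tag{1}
$$

At fixed GPS accuracy, root-$n$ estimation is therefore possible exactly when $m$ is at least of order $n^{1/2+1/\alpha}/\log n$.

For convex entities, our crossing assumption is the finite crossing rate of Wu, Chen and Dobra (2026a). For non-convex polygons we count crossings between convex pieces. We prove that counting only crossings between entities can make every polynomial rate impossible.

We draw on several established tools. The margin condition is of the type used by Mammen and Tsybakov (1999), and the selection rule follows Goldenshluger and Lepski (2011). The lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Section 2 describes the data. Section 3 presents the estimators and their error bounds, Section 4 establishes optimality, and Section 5 concludes. The proofs are in the Supplementary Material.

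## 2. GPS data

On day $i=1,\dots,n$, locations are recorded at fixed times $0\le t_{i,1}<\dots<t_{i,m_i}\le1$. The midpoints between consecutive timestamps partition $[0,1]$ into intervals $I_{i,j}\ni t_{i,j}$. Their lengths $W_{i,j}$ are the time weights, and $W_{\max}=\max_{i,j}W_{i,j}$. We observe

$$
X_{i,j}=S_i(t_{i,j})+\varepsilon_{i,j},
$$

where the latent trajectories $S_1,\dots,S_n$ are independent copies of a random path $S$.

Given the trajectories, the errors are independent and $\varepsilon_{i,j}\sim\mathsf N_2(0,\sigma_{i,j}^2I_2)$. The scale $\sigma_{i,j}$ is a measurable function of the true location and is at most a known number $\sigma>0$. Entity-specific variances are a special case. We say that the variances are *known* if the $\sigma_{i,j}$ are available to the analyst, as with a common calibrated variance. Otherwise they are *unknown*.

## 3. Our modeling framework

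A rectangular window $\mathcal W$ of diameter $D$ contains a finite set $\mathcal E$ of at least two entities. Each is a closed polygon or a straight road segment whose relative interior meets no other entity. Their union is the PN space $E$.

For $x\in\mathbb R^2$, let the label $\Lambda(x)$ be the nearest entity, with ties broken by a fixed order. Let $\mathbf u_e$ be the coordinate vectors of $\mathbb R^{\mathcal E}$, and put $\mathbf u(x)=\mathbf u_{\Lambda(x)}$. The distance from $x$ to the assignment boundary is

$$
d(x)=\inf\{|y-x|:\Lambda(y)\ne\Lambda(x)\}.
$$

If $x\in e$ and $d(x)>0$, then $\Lambda(x)=e$, because $x$ is a limit of relative interior points of $e$.

### 3.1. Polygon-network latent trajectory

A trajectory is a piecewise continuous map $S:[0,1]\to E$. Define

$$
\tau(S)=\int_0^1\mathbf u(S(t))\,dt,\qquad T=\mathsf E\,\tau(S),\qquad \bar T=\frac1n\sum_{i=1}^n\tau(S_i).
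$$

The target $T=(T_e)_{e\in\mathcal E}$ lists the mean proportions of time spent in the entities. The average $\bar T$ would be available under continuous, error-free tracking. We measure error in the Euclidean norm $\|\cdot\|$, which controls all entities at once.

We write each entity as a finite union of *pieces*. These are closed convex polygons or segments, and the interior of a polygonal piece meets no other piece. A *depth* is a measurable function $\rho:E\to[0,\infty)$ such that

$$
d\Big(\sum_j\beta_jx_j\Big)\ge\sum_j\beta_j\,\rho(x_j) \tag{2}
$$

for every convex combination of points of a single piece.

**Lemma 3.1.** *In each of the following cases, (2) holds for some $c_0>0$ that depends only on the map and the pieces.*

*(a) All polygons are convex, the pieces are the entities, and $\rho$ is $c_0$ times the distance to the relative boundary of the entity.*

*(b) The map is arbitrary, the pieces are triangles and edges of a triangulation of $\mathcal W$ in which every entity is a subcomplex, and $\rho=c_0d$.*

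Fix the pieces and a depth, and put $\rho_{i,j}=\rho(S_i(t_{i,j}))$. A *stay* is a time interval, possibly a single instant, on which $S$ remains in one piece and carries the label of that piece's entity. Let $N(S)+1$ be the least number of stays that partition $[0,1]$.

**Assumption 3.1 (Finite crossing rate).** $\mathsf E\,N(S)\le V<\infty$.

In case (a), $N(S)$ is the daily number of changes of entity. We do not require every visit to be detected.

### 3.2. Estimation of time spent in entities

The estimator of Wu, Chen and Dobra (2026a,b) is $\widehat T^{\rm near}=n^{-1}\sum_{i,j}W_{i,j}\mathbf u(X_{i,j})$. We modify it in two steps.

**Pooling.** Partition each day into bins of length $b$, where $1/b$ is an integer. For day $i$ and bin $J$, set

$$
a_j=\frac{|J\cap I_{i,j}|}{b},\qquad Q=\sum_j\sqrt{a_j},\qquad Y=\frac1Q\sum_j\sqrt{a_j}\,X_{i,j}.
$$

We suppress the indices $(i,J)$ on bin-level quantities. The square roots allow each record's contribution to the error to be controlled by its own weight, however irregular its neighbors are. Define

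$$
\widetilde T_b=\frac bn\sum_{i,J}\mathbf u(Y),\qquad k_{i,j}=\max\Big(1,\frac b{W_{i,j}}\Big),\qquad k=\min_{i,j}k_{i,j},\qquad z_{i,j}=\frac{\rho_{i,j}\sqrt{k_{i,j}}}{\sigma}.
$$

As $b\to0$, the estimator $\widetilde T_b$ tends to $\widehat T^{\rm near}$. The error caused by crossings between records is measured by

$$
\Gamma=\frac1n\sum_{i,j}\int_{I_{i,j}}\mathsf P\{\Lambda(S_i(t))\ne\Lambda(S_i(t_{i,j}))\}\,dt .
$$

**Proposition 3.1.** *(a) Under Assumption 3.1,*

$$
\mathsf E\|\widetilde T_b-T\|\le \frac1{\sqrt n}+\sqrt2\Big\{\Gamma+Vb+\frac2n\sum_{i,j}W_{i,j}\,\mathsf E\exp(-z_{i,j}^2/8)\Big\}.
$$

*(b) In place of Assumption 3.1, suppose that almost surely $d(S(t))>0$ for almost every $t$. Then $\mathsf E\|\widetilde T_b-T\|\to0$ as $n\to\infty$, $b\to0$ and $W_{\max}/b\to0$.*

Pooling alone thus gives consistency on every map, without using $\sigma$. We reach the optimal rate with a second step.

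**Deconvolution.** Given $S_i$, the pooled location $Y$ is Gaussian with covariance $s^2vI_2$, where

$$
s=\frac{\sqrt2\,\sigma}{Q},\qquad v=\frac1{2\sigma^2}\sum_ja_j\sigma_{i,j}^2\in[0,\tfrac12].
$$

Let $\ell=n$ for known variances and $\ell=\min(n,k)$ for unknown variances, and put $\lambda=(1+\frac18\log\ell)^{1/2}$.

Fix a smooth even probability density $f$ supported in $\{|x|\le1/2\}$, and let $\eta$ have density $f*f$. Write $\phi_w$ for the $\mathsf N_2(0,wI_2)$ density, with $\phi_0$ a point mass. For $w\in[0,1/2]$, define

$$
K_w(y)=\frac{\phi_{1-w}(y)}{Z}\,\mathsf E_\eta\left[\exp\Big(\frac{w\lambda^2|\eta|^2}{2(1-w)}\Big)\cos\Big(\frac{\lambda\,\eta\cdot y}{1-w}\Big)\right],
$$

where $Z$ is chosen so that $\int K_0=1$. Our estimator is

$$
\widehat T_b=\frac bn\sum_{i,J}G_{\hat v},\qquad G_w=\int_{\mathbb R^2}\mathbf u(Y-sy)K_w(y)\,dy. \tag{3}
$$

For known variances we take $\hat v=v$.

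For unknown variances, split $J$ into $q=\lceil k^{1/3}\rceil$ equal sub-bins $J_l$. Let $\hat\mu_l$ and $\widehat\Sigma_l$ be the mean and covariance matrix of the distribution that puts mass $a_{l,j}=q|J_l\cap I_{i,j}|/b$ on $X_{i,j}$. Let $\delta(x)$ be the distance from $x$ to the union of the planar boundaries of the pieces, a segment being its own boundary. We take

$$
\hat v=\frac1{2\sigma^2q}\sum_{l=1}^q\Phi(\hat\mu_l,\widehat\Sigma_l),\qquad \Phi(x,\Sigma)=\min\big\{\sigma^2,\ \big(\operatorname{eig}_{\min}(\Sigma)-D\delta(x)\big)_+\big\}.
$$

This construction rests on convexity. If points of a piece have their mean close to one of its sides, they have little spread perpendicular to that side. The observed spread in that direction is then mostly measurement error.

Our main upper bound is the following.

**Theorem 3.1.** *Let Assumption 3.1 hold. For $p>0$, put*

$$
\psi(z)=(1+\lambda z)^{-p}\exp(-z^2/80),\qquad \Pi_b=\frac1n\sum_{i,j}W_{i,j}\,\mathsf E\,\psi(z_{i,j}).
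$$

*For every array of timestamps and every bin length $b$,*

$$
\mathsf E\|\widehat T_b-\bar T\|\le C\,(\Pi_b+Vb+n^{-2/3})+\sqrt2\,\Gamma .
$$

*Moreover, $\Gamma\le VW_{\max}$ and $\mathsf E\|\bar T-T\|\le n^{-1/2}$. The constant $C$ depends only on $p$ and $f$ for known variances, and also on $D/\sigma$ for unknown variances.*

The terms $\Gamma$ and $n^{-1/2}$ correspond to the crossing and day-to-day terms of Wu, Chen and Dobra (2026a). Their bias term averages the misclassification probabilities of single records, which they bound by $\exp\{-d(S_i(t_{i,j}))^2/(2\sigma^2)\}$. It therefore charges the time spent in a boundary band of fixed width $\sigma$. In $\Pi_b$ the width of that band has order $\sigma/(\lambda\sqrt{k_{i,j}})$, at the price of the term $Vb$.

The two terms can be balanced from the data. Let $\mathcal B=\{2^{-l}:l=0,\dots,\lfloor\log_2n\rfloor\}$. For a constant $A$, let $\hat b$ minimize $\Xi(b)+Ab$ over $\mathcal B$, where

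$$
\Xi(b)=\max_{b'\in\mathcal B,\ b'\ge b}\big(\|\widehat T_b-\widehat T_{b'}\|-Ab'\big)_+ .
$$

**Theorem 3.2.** *There is a constant $C_0$, equal to $\sqrt2$ for known variances and depending only on $f$ and $D/\sigma$ otherwise, with the following property. If Assumption 3.1 holds, $A\ge C_0V+1$ and $n\ge3$, then for every $p>0$,*

$$
\mathsf E\|\widehat T_{\hat b}-\bar T\|\le C\Big\{\min_{b\in\mathcal B}(\Pi_b+b)+n^{-2/3}\log n\Big\}+\sqrt2\,\Gamma .
$$

*Here $C$ depends only on $A$ and the quantities listed in Theorem 3.1.*

To obtain explicit rates, fix $\alpha,M>0$. Let $\mathcal P=\mathcal P(\alpha,M,V)$ be the class of trajectory laws that satisfy Assumption 3.1 and the margin condition

$$
\frac1n\sum_{i,j}W_{i,j}\,\mathsf P(\rho_{i,j}\le h)\le Mh^\alpha\qquad\text{for all }h>0. \tag{4}
$$

For the depths of Lemma 3.1, locations with bounded densities on the entities give $\alpha=1$. Write $r_{n,m}=\{\sigma^2/(m\log n)\}^{\alpha/(\alpha+2)}$. From here on $n\ge3$ and $m\ge2$, and the unit of length is chosen so that $\sigma\le1$.

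**Corollary 3.1.** *Let $A\ge C_0V+1$ and $W_{\max}\le2/m$. The latter holds, for example, when $t_{i,j}=j/(m+1)$. For known variances,*

$$
\sup_{\mathcal P}\mathsf E\|\widehat T_{\hat b}-\bar T\|\le C\,(r_{n,m}+m^{-1}+n^{-2/3}\log n),
$$

*and hence*

$$
\sup_{\mathcal P}\mathsf E\|\widehat T_{\hat b}-T\|\le C\,(n^{-1/2}+m^{-1}+r_{n,m}),
$$

*where $C$ depends only on $\alpha,M,A$ and $f$. For unknown variances the same bounds hold whenever $n\le m^a$ for a fixed $a$, with $C$ depending also on $a$, $D$ and $\sigma$.*

## 4. Optimality of the error bound

In this section $t_{i,j}=t_j=j/(m+1)$. The lower bounds use continuous paths and the known common variance $\sigma^2$, so they apply to unknown variances as well.

### 4.1. The minimax rate

**Assumption 4.1 (Straight passage).** There are a point $o$, a unit vector $\mathbf w$, numbers $r_0,\kappa>0$, and pieces $F_\pm$ of distinct entities $e_\pm$ such that $o\pm x\mathbf w\in F_\pm$ and $\rho(o\pm x\mathbf w)\ge\kappa x$ for $0<x\le r_0$.

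For either depth in Lemma 3.1, this holds if two polygons share a wall, or if a road ends transversally at an interior point of a wall.

**Theorem 4.1.** *Let Assumption 4.1 hold, with $V\ge2$ and $M\ge(\kappa r_0)^{-\alpha}$. There is $c>0$, depending only on $\alpha$ and $r_0$, for which the following statements hold.*

*(a) Every estimator $\widehat T$ satisfies $\sup_{\mathcal P}\mathsf E\|\widehat T-T\|\ge c\,(n^{-1/2}+m^{-1})$.*

*(b) If $\sigma^2(\log n)^{\alpha+1}\le m$, every estimator also satisfies $\sup_{\mathcal P}\mathsf E\|\widehat T-T\|\ge c\,r_{n,m}$.*

*(c) For all $n$ and $m$, $\ \sup_{\mathcal P}\mathsf E\|\widehat T^{\rm near}-T\|\ge c\,\sigma^\alpha$.*

Parts (a) and (b), together with Corollary 3.1, give the rate (1), including its logarithm. Part (c) shows that no sharper analysis of the existing estimator can remove its error floor.

**Corollary 4.1.** *In the setting of Theorem 4.1, fix $\sigma$ and let $m=m(n)$. For known or unknown variances, the minimax error over $\mathcal P$ is $O(n^{-1/2})$ if and only if*

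$$
\liminf_{n\to\infty}\ \frac{m\log n}{n^{1/2+1/\alpha}}>0 .
$$

*If this ratio tends to infinity, then for every fixed law that lies in $\mathcal P$ for all $n$,*

$$
\sqrt n\,(\widehat T_{\hat b}-T)\ \xrightarrow{d}\ \mathsf N\big(0,\operatorname{Cov}\tau(S)\big).
$$

### 4.2. Non-convex polygons

Assumption 3.1 counts movements between the pieces of a non-convex polygon. The example of an L-shaped building with a neighbor in its notch shows that these movements cannot simply be ignored.

**Proposition 4.1.** *Suppose that, near the origin, a polygon $e'$ coincides with the closed first quadrant and a polygon $e$ coincides with the closure of its complement. Suppose that $M\,d(x_0)^\alpha\ge1$ for some $x_0\in E$. Let $\mathcal P'$ consist of the laws of continuous paths that never change label and that satisfy (4) with $d$ in place of $\rho$. For fixed $\sigma$ and every $\epsilon>0$, there is $c>0$ such that, for all $n$ and $m$,*

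$$
\inf_{\widehat T}\sup_{\mathcal P'}\mathsf E|\widehat T_e-T_e|\ge c\,(nm)^{-\epsilon}.
$$

## 5. Conclusion and future research directions

The error floor in PN time-use estimation comes from classifying records one at a time. Pooling removes it, and deconvolution across days then gives the minimax rate.

Several questions remain. The matching bounds require $\sigma^2(\log n)^{\alpha+1}\le m$, and for unknown variances they require $n$ to grow at most polynomially in $m$. We have not optimized the constants, and the explicit bound for $\widetilde T_b$ may be more useful in short studies. Speed limits and temporally correlated errors lead to different models, whose optimal rates we have not determined.

---

# SUPPLEMENTARY MATERIAL

Constants $C$ and $c$ may change from line to line. They depend only on the quantities allowed in the statement being proved.

## Appendix A. Proof of Lemma 3.1

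For $x\in e$, let $d_e(x)$ be the distance from $x$ to the other entities. Points at distance less than $d_e(x)/2$ from $x$ are strictly nearest to $e$. Conversely, the open disc of radius $d(x)$ about $x$ contains no relative interior point of another entity, and hence no point of one. Therefore $d_e/2\le d\le d_e$ on $e$.

(a) The distance to the relative boundary is concave on a convex set, so it suffices to show $\rho\le d$. On a polygon this holds for $c_0\le1$, since the whole interior has the same label. A segment meets other entities only at its endpoints. Near an endpoint, those entities coincide with closed cones that do not contain the direction of the segment. Together with compactness, this bounds $d_e$ below by a constant times the distance to the endpoints.

(b) For a piece $F'$, let $\chi_{F'}$ be affine on each triangle, equal to zero at the vertices of $F'$ and equal to one at all other vertices. This function is Lipschitz on the convex set $\mathcal W$ and vanishes on $F'$. Hence $\chi_{F'}\le C\operatorname{dist}(\cdot,F')$. Convexity of $\operatorname{dist}(\cdot,F')$, applied on each triangle, gives $\operatorname{dist}(\cdot,F')\le D\chi_{F'}$.

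On a piece $F\subset e$, the function $d$ is thus bounded above and below by constant multiples of $\min_{F'}\chi_{F'}$, where $F'$ ranges over the pieces of the other entities. This minimum is concave on $F$, which proves (2). ∎

## Appendix B. Proofs of Theorem 3.1 and Proposition 3.1

We write $\mathsf E_S$ for expectation given the trajectories.

### B.1. Pure and mixed bins

We use the following counting fact. Take two partitions of an interval into intervals, the first having $N+1$ members. For each member of the second, count the members of the first that it meets and subtract one. These counts sum to at most $N$, because at most one member of the second partition meets both of two given consecutive members of the first.

Fix day $i$ and a partition into $N(S_i)+1$ stays. By the counting fact, the label is nonconstant on at most $N(S_i)$ of the intervals $I_{i,j}$. This proves $\Gamma\le VW_{\max}$.

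Now merge the intervals $I_{i,j}$ whose timestamps lie in the same stay. This gives at most $N(S_i)+1$ intervals. Let $N_J+1$ be the number of them that meet the bin $J$. Then

$$
\sum_JN_J\le N(S_i). \tag{5}
$$

Call a bin or sub-bin *pure* if it meets only one merged interval, and *mixed* otherwise. At most $N_J$ sub-bins of $J$ are mixed.

For a given bin, write $x_j=S_i(t_{i,j})$ and

$$
\tau_J=\sum_ja_j\mathbf u(x_j),\qquad \mu=\frac1Q\sum_j\sqrt{a_j}\,x_j,\qquad z=\frac{d(\mu)}s .
$$

Given the trajectories, $Y\sim\mathsf N_2(\mu,s^2vI_2)$.

In a pure bin, all $x_j$ with $a_j>0$ lie in one piece $F$ of an entity $e$. Then $\tau_J=\mathbf u_e$, and the label is $e$ throughout the open disc of radius $d(\mu)$ about $\mu$. Since $a_j\le1/k_{i,j}$, inequality (2) gives

$$
z\ge\frac{1}{\sqrt2\,\sigma}\sum_j\sqrt{a_j}\,\rho_{i,j}\ge\frac1{\sqrt2}\sum_ja_jz_{i,j}.
$$

By Markov's inequality, the indices with $z_{i,j}\le\sqrt8\,z$ carry at least half of the weight $(a_j)$. Hence, in a pure bin, every nonincreasing function $h\ge0$ satisfies

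$$
h(z)\le2\sum_ja_j\,h(z_{i,j}/\sqrt8). \tag{6}
$$

### B.2. The kernel

**Lemma B.1.** *The function $K_0$ is a probability density. For $0\le w\le v\le1/2$ and $z\ge0$,*

$$
\int K_w=1,\qquad K_w*\phi_v=K_0*\phi_{v-w}, \tag{7}
$$

$$
\int_{|y|\ge z}K_0(y)\,dy\le C(1+\lambda z)^{-p}\exp(-z^2/2), \tag{8}
$$

$$
|K_w(y)|+|\partial_wK_w(y)|\le C\exp(\lambda^2)\,\phi_{3/2}(y). \tag{9}
$$

*The constant in (9) is absolute.*

*Proof.* The characteristic function $g$ of $\eta$ is the square of the real Fourier transform of $f$. It is therefore nonnegative and decays faster than every power. Since $|\eta|\le1$, we have $g(x)\ge\cos1$ for $|x|\le1$.

Now $K_0(y)=Z^{-1}g(\lambda y)\phi_1(y)\ge0$. Integrating $g(\lambda y)\phi_1(y)$ over $|y|\le1/\lambda$ shows that $Z\ge c\lambda^{-2}$. The left side of (8) is thus at most $C\exp(-z^2/2)\int_{|x|\ge\lambda z}g(x)\,dx$, which proves (8).

By the symmetry of $\eta$, we have $K_w=Z^{-1}\mathsf E_\eta\, h_{w,\lambda\eta}$, where

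$$
h_{w,\theta}(y)=\phi_{1-w}(y)\exp\Big(\frac{\mathrm i\,\theta\cdot y}{1-w}+\frac{w|\theta|^2}{2(1-w)}\Big).
$$

The Fourier transform of $h_{w,\theta}$ at $\omega$ equals $\exp(w|\omega|^2/2)\exp(-|\omega-\theta|^2/2)$. The transform of $K_w$ is therefore $\exp(w|\omega|^2/2)$ times that of $K_0$, which gives (7).

For $w\le1/2$ and $|\theta|\le\lambda$, differentiation gives

$$
|h_{w,\theta}(y)|+|\partial_wh_{w,\theta}(y)|\le C(\lambda^2+|y|^2)\exp(\lambda^2/2)\,\phi_1(y).
$$

Combining this with $Z^{-1}\le C\lambda^2$ proves (9). ∎

### B.3. The estimated variance

**Lemma B.2.** *Suppose that the variances are unknown. There is $C$, depending only on $D/\sigma$, for which the following statements hold.*

*(a) In every bin there is $v'\in[0,v]$, determined by the trajectory, such that $\{\mathsf E_S(\hat v-v')^2\}^{1/2}\le C(1+N_J)k^{-1/3}$.*

*(b) In a pure bin, $\{\mathsf E_S(\hat v-v)^2\}^{1/2}\le C(1+z)k^{-1/3}$.*

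*Proof.* Let $\mu_l$ and $\Sigma_l$ be the mean and covariance of the $x_j$ under the weights $a_{l,j}$. Put $\bar\sigma_l^2=\sum_ja_{l,j}\sigma_{i,j}^2$ and $\Phi_l=\Phi(\mu_l,\Sigma_l+\bar\sigma_l^2I_2)$. Since $a_j=q^{-1}\sum_la_{l,j}$, we have $v=(2\sigma^2q)^{-1}\sum_l\bar\sigma_l^2$. Define $v^*=(2\sigma^2q)^{-1}\sum_l\Phi_l$.

With $\bar\varepsilon_l=\hat\mu_l-\mu_l$,

$$
\widehat\Sigma_l-\Sigma_l-\bar\sigma_l^2I_2=\sum_ja_{l,j}\big\{(x_j-\mu_l)\varepsilon_{i,j}^\top+\varepsilon_{i,j}(x_j-\mu_l)^\top+\varepsilon_{i,j}\varepsilon_{i,j}^\top-\sigma_{i,j}^2I_2\big\}-\bar\varepsilon_l\bar\varepsilon_l^\top .
$$

The summands are conditionally independent and centered. Also $\sum_ja_{l,j}^2\le\min(1,q/k)$ and $q/k\le2k^{-2/3}$. The conditional $L^2$ norm of this matrix is thus at most $C(D\sigma+\sigma^2)k^{-1/3}$, and that of $\bar\varepsilon_l$ is at most $C\sigma k^{-1/3}$. Both $\operatorname{eig}_{\min}$ and $\delta$ are 1-Lipschitz, so

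$$
\{\mathsf E_S(\hat v-v^*)^2\}^{1/2}\le Ck^{-1/3}. \tag{10}
$$

Consider a pure sub-bin with piece $F$. If $F$ is a segment, then $\operatorname{eig}_{\min}(\Sigma_l)=\delta(\mu_l)=0$. If $F$ is a polygon, then on $F$ the function $\delta$ is the minimum of the affine heights above the sides of $F$. These heights take values in $[0,D]$ on $F$. Taking the height $h$ that attains the minimum at $\mu_l$ gives

$$
0\le\operatorname{eig}_{\min}(\Sigma_l)\le\sum_ja_{l,j}h(x_j)^2\le Dh(\mu_l)=D\delta(\mu_l).
$$

In both cases,

$$
\bar\sigma_l^2-D\delta(\mu_l)\le\Phi_l\le\bar\sigma_l^2. \tag{11}
$$

In a mixed sub-bin we still have $\Phi_l\le\sigma^2$. Hence $v^*\le v+N_J/(2q)$, and (a) follows from (10) with $v'=\min(v,v^*)$.

Now let the whole bin be pure. If its piece is a segment, (11) gives $v^*=v$. Otherwise take a height $h$ with $h(\mu)=\delta(\mu)$. We have $\delta(\mu)\le d(\mu)$ because the label is constant on the interior of $F$. Since $a_j\le\sqrt{a_j/k}$,

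$$
\frac1q\sum_l\delta(\mu_l)\le\frac1q\sum_lh(\mu_l)=\sum_ja_jh(x_j)\le\frac{Q\,h(\mu)}{\sqrt k}\le\frac{\sqrt2\,\sigma z}{\sqrt k}.
$$

By (11), $0\le v-v^*\le(D/\sigma)zk^{-1/2}$. Together with (10), this proves (b). ∎

### B.4. The error in one bin

The choice of $\lambda$ ensures that

$$
\lambda^p\exp(2\lambda^2)\le C\ell^{1/3}. \tag{12}
$$

**Pure bins.** Define

$$
H=\int\mathbf 1\{|Y-\mu-sy|\ge d(\mu)\}\,\phi_{3/2}(y)\,dy\in[0,1].
$$

Since $v+3/2\le2$, the planar Gaussian tail formula gives $\mathsf E_SH^2\le\mathsf E_SH\le\exp(-z^2/4)$. Each $K_w$ integrates to one, and $\mathbf u(Y-sy)=\tau_J$ whenever the indicator vanishes. Thus (9) yields, simultaneously for all $w,w'\in[0,1/2]$,

$$
\|G_w-\tau_J\|\le C\exp(\lambda^2)H,\qquad \|G_w-G_{w'}\|\le C\exp(\lambda^2)H\,|w-w'|. \tag{13}
$$

Put $\psi_0(z)=(1+\lambda z)^{-p}\exp(-z^2/10)$. By (7), $\mathsf E_SG_v=\int\mathbf u(\mu-sy)K_0(y)\,dy$. Hence (8) gives $\|\mathsf E_SG_v-\tau_J\|\le C\psi_0(z)$.

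For unknown variances, (13), Lemma B.2(b) and the Cauchy–Schwarz inequality give

$$
\mathsf E_S\|G_{\hat v}-G_v\|\le C\exp(\lambda^2)k^{-1/3}(1+z)\exp(-z^2/8)\le C\psi_0(z).
$$

The last step uses $(1+\lambda z)^p\le\lambda^p(1+z)^p$, inequality (12) and $\ell\le k$. For either type of variances, (13), (12) and $\ell\le n$ similarly give

$$
\mathsf E_S\|G_{\hat v}-\tau_J\|^2\le C\exp(2\lambda^2)\exp(-z^2/4)\le Cn^{1/3}\psi_0(z).
$$

Finally, (6) shows that $\psi_0(z)\le C\sum_ja_j\psi(z_{i,j})$.

**Mixed bins.** Here (13) holds with $H$ replaced by one. Take $v'$ from Lemma B.2(a), or $v'=v$ for known variances. Because $v'\le v$, identity (7) shows that $K_{v'}*\phi_v$ is a probability density. Consequently $\mathsf E_SG_{v'}$ is a probability vector, and it lies within $\sqrt2$ of $\tau_J$.

For unknown variances, since $N_J\ge1$ and $\exp(\lambda^2)\le3k^{1/8}$,

$$
\mathsf E_S\|G_{\hat v}-G_{v'}\|\le C\exp(\lambda^2)(1+N_J)k^{-1/3}\le CN_J,
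$$

with a constant that does not involve $p$. For either type of variances, $\|G_{\hat v}-\tau_J\|^2\le C\exp(2\lambda^2)\le Cn^{1/3}$.

We conclude that every bin satisfies

$$
\|\mathsf E_SG_{\hat v}-\tau_J\|\le C_0N_J+C\sum_ja_j\psi(z_{i,j}), \tag{14}
$$

$$
\mathsf E_S\|G_{\hat v}-\tau_J\|^2\le Cn^{1/3}\Big\{N_J+\sum_ja_j\psi(z_{i,j})\Big\}. \tag{15}
$$

This defines the constant $C_0$ of Theorem 3.2.

### B.5. Proof of Theorem 3.1

For each record, the numbers $ba_j$ sum over the bins to $W_{i,j}$. Put

$$
T^\circ=\frac1n\sum_{i,j}W_{i,j}\mathbf u(S_i(t_{i,j}))=\frac bn\sum_{i,J}\tau_J,\qquad \Delta_b=\widehat T_b-T^\circ .
$$

We use a four-term decomposition parallel to that of Wu, Chen and Dobra (2026a):

$$
\widehat T_b-T=\underbrace{\Delta_b-\mathsf E\Delta_b}_{\text{(I)}}+\underbrace{\mathsf E\Delta_b}_{\text{(II)}}+\underbrace{T^\circ-\bar T}_{\text{(III)}}+\underbrace{\bar T-T}_{\text{(IV)}}.
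$$

**Term (I).** We use independence across days and Jensen's inequality across the bins of a day, followed by (15) and (5):

$$
\mathsf E\|\Delta_b-\mathsf E\Delta_b\|^2\le\frac b{n^2}\sum_{i,J}\mathsf E\|G_{\hat v}-\tau_J\|^2\le Cn^{-2/3}(Vb+\Pi_b). \tag{16}
$$

The square root of the right side is at most $C(n^{-2/3}+Vb+\Pi_b)$.

**Term (II).** Summing (14) and using (5) gives

$$
\|\mathsf E\Delta_b\|\le C_0Vb+C\Pi_b. \tag{17}
$$

**Term (III).** Distinct coordinate vectors are $\sqrt2$ apart, so $\mathsf E\|T^\circ-\bar T\|\le\sqrt2\,\Gamma$.

**Term (IV).** The $\tau(S_i)$ are i.i.d. probability vectors, so $\mathsf E\|\bar T-T\|^2\le1/n$.

These four bounds, with the bound on $\Gamma$ from Section B.1, prove the theorem. ∎

### B.6. Proof of Proposition 3.1

(a) In a pure bin, $\mathbf u(Y)\ne\tau_J$ requires $|Y-\mu|\ge d(\mu)$. Since $v\le1/2$, this event has conditional probability at most $\exp(-z^2)$. By (6), this is at most $2\sum_ja_j\exp(-z_{i,j}^2/8)$. In every bin $\|\mathbf u(Y)-\tau_J\|\le\sqrt2$, and by (5) day $i$ has at most $N(S_i)$ mixed bins. Summing over bins and adding Terms (III) and (IV) gives the bound.

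(b) Let $t\in J$. Every timestamp with $a_j>0$ lies within $b+W_{\max}$ of $t$, so

$$
|\mu-S_i(t)|\le\omega_i(t):=\sup_{|t'-t|\le b+W_{\max}}|S_i(t')-S_i(t)|.
$$

Also $Q\ge\sqrt k$. The conditional probability that $\Lambda(Y)\ne\Lambda(S_i(t))$ is therefore at most

$$
\mathbf 1\{\omega_i(t)\ge d(S_i(t))/2\}+\exp\{-k\,d(S_i(t))^2/(8\sigma^2)\}.
$$

The law of this expression does not depend on $i$. It tends to zero at every continuity point $t$ with $d(S_i(t))>0$. Integrating over $t$ and applying dominated convergence gives $\mathsf E\|\widetilde T_b-\bar T\|\to0$. Term (IV) completes the proof. ∎

## Appendix C. Proofs of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Fix $b\in\mathcal B$. If $\hat b\ge b$, then $\|\widehat T_{\hat b}-\widehat T_b\|\le\Xi(b)+A\hat b$. If $\hat b<b$, this distance is at most $\Xi(\hat b)+Ab$. By the minimality of $\hat b$, it is at most $2\Xi(b)+2Ab$ in both cases. Moreover,

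$$
\Xi(b)\le\|\Delta_b\|+\max_{b'\ge b}\big(\|\Delta_{b'}\|-Ab'\big)_+ .
$$

Let $\xi_{b'}=\|\Delta_{b'}-\mathsf E\Delta_{b'}\|$ and $R_{b'}=b'+\Pi_{b'}$, so that $\xi_{b'}\le R_{b'}+\xi_{b'}^2/R_{b'}$. Both $\lambda$ and the $k_{i,j}$ are nondecreasing in the bin length, so $\Pi_{b'}\le\Pi_b$ for $b'\ge b$. From (17) and $A\ge C_0V+1$ we obtain

$$
\max_{b'\ge b}\big(\|\Delta_{b'}\|-Ab'\big)_+\le C\Pi_b+\sum_{b'\in\mathcal B}\frac{\xi_{b'}^2}{R_{b'}}.
$$

By (16), each summand has expectation at most $Cn^{-2/3}$, and there are at most $1+\log_2n$ summands. The bounds on Terms (I)–(III) at the bin length $b$ now give the result. ∎

*Proof of Corollary 3.1.* Take $p=\alpha+1$. We have $(1+y)^{-p}=\int_y^\infty p(1+x)^{-p-1}dx$ and $k_{i,j}\ge k$, so (4) implies

$$
\Pi_b\le\int_0^\infty M\Big(\frac{\sigma x}{\lambda\sqrt k}\Big)^{\alpha}p(1+x)^{-p-1}\,dx\le C\Big(\frac{\sigma^2}{\lambda^2k}\Big)^{\alpha/2}.
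$$

Write $r=r_{n,m}\le1$, and let $b$ be the smallest element of $\mathcal B$ with $b\ge r$. Then $b\le2r+2/n$ and $k\ge rm/2$.

For known variances, $\lambda^2\ge\frac18\log n$. For unknown variances, $n\le m^a$ gives $k\ge cm^{1/(\alpha+2)}\ge cn^{1/\{a(\alpha+2)\}}$. Since also $\lambda\ge1$, we again have $\lambda^2\ge c\log n$. In both cases,

$$
\Pi_b\le C\Big(\frac{\sigma^2}{rm\log n}\Big)^{\alpha/2}=Cr .
$$

It remains to apply Theorem 3.2 with $\Gamma\le2V/m$ and to add Term (IV). ∎

## Appendix D. Proofs for Section 4

We use Le Cam's two-point inequality. If two laws have targets that differ by $\Delta$ and data distributions at total variation distance $\mathrm{TV}$, then every estimator has mean absolute error at least $\Delta(1-\mathrm{TV})/2$ under one of them.

### D.1. Moment matching

**Lemma D.1.** *For every integer $L\ge1$, there are probability measures $\nu_+$ and $\nu_-$ on $\Omega=\{x:1/(16L)\le|x|\le1\}$ that have the same moments up to order $L$ and satisfy $\nu_+(x>0)-\nu_-(x>0)\ge1/2$.*

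*Proof.* Suppose that a polynomial $P$ of degree at most $L$ is within $1/4$ of $\mathbf 1\{x>0\}$ on $\Omega$, and let $B=\max_{[-1,1]}|P|$. Bernstein's inequality, $|P'(x)|\le LB/\sqrt{1-x^2}$, gives $|P'|\le2LB$ on the gap $|x|\le1/(16L)$. Hence $B\le5/4+B/8$, so $B\le10/7$. The increase of $P$ across the gap is then at most $B/4<1/2$, which is a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure on $\Omega$ of total variation one annihilates all polynomials of degree at most $L$ and gives $\{x>0\}$ mass at least $1/4$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\nu_+$ and $\nu_-$. ∎

### D.2. Proof of Theorem 4.1

Identify $x\in[-r_0,r_0]$ with the point $o+x\mathbf w$. Let $S_{x,t}$ be the path that stays at $x$ until time $t$, moves at constant speed to $-r_0$ during the next $t_1/4$ units of time, and then remains there. These paths and the constant paths have $N\le2$.

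Since $M\ge(\kappa r_0)^{-\alpha}$, a law on such paths satisfies (4) whenever the following holds for some $y\in(0,r_0]$:

$(\ast)$ All positions at the timestamps satisfy $|x|\ge y$, and those with $|x|<r_0$ have expected total daily weight at most $(y/r_0)^\alpha$.

Indeed, the left side of (4) then vanishes for $h<\kappa y$ and is at most $(y/r_0)^\alpha\le Mh^\alpha$ for $\kappa y\le h<\kappa r_0$. For $h\ge\kappa r_0$ the right side is at least one.

**Part (a).** Let the path be constant at $r_0$ with probability $1/2$ under one law and $1/2+1/(4\sqrt n)$ under the other. Otherwise let it be constant at $-r_0$. The Kullback–Leibler divergence of the second $n$-day distribution from the first is at most $1/4$, so $\mathrm{TV}\le1/2$ by Pinsker's inequality. This gives the lower bound $cn^{-1/2}$.

Next, the deterministic paths $S_{r_0,t_1}$ and $S_{r_0,3t_1/2}$ agree at every timestamp, while their times in $e_+$ differ by $t_1/2$. This gives the lower bound $c/m$. All four laws satisfy $(\ast)$ with $y=r_0$.

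**Part (b).** Set

$$
L=\lceil\log_2(4n)\rceil,\qquad h_*=\Big(\frac{\sigma^2}{mL}\Big)^{1/(\alpha+2)},\qquad R=c_1Lh_*,\qquad j_0=\lfloor c_2mh_*^\alpha\rfloor .
$$

Then $h_*^\alpha$ has the same order as $r_{n,m}$. By hypothesis, $Lh_*=(\sigma^2L^{\alpha+1}/m)^{1/(\alpha+2)}$ is bounded, so we can fix $c_1\le1$ with $R\le r_0$. We then fix $c_2\le1/12$ with $2c_2\le\{c_1/(16r_0)\}^\alpha$. If $j_0=0$, then $r_{n,m}\le C/m$ and part (a) applies. Assume therefore that $j_0\ge1$.

Let $P_\pm$ be the law of $S_{R\zeta,\,t_{j_0}}$, where $\zeta$ has the distribution $\nu_\pm$ of Lemma D.1. Put $y=R/(16L)=c_1h_*/16$. We have $2j_0/m\le(y/r_0)^\alpha\le1$, and the first $j_0$ records have total weight at most $2j_0/m$. Hence $(\ast)$ holds and $P_\pm\in\mathcal P$. The two values of $T_{e_+}$ differ by at least

$$
t_{j_0}/2-t_1/4\ge t_{j_0}/4\ge c\,r_{n,m}.
$$

It remains to compare the data distributions. Consider one day. Relative to $\zeta=0$, the likelihood ratio for a given $\zeta$ is

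$$
\exp(\theta\xi-\theta^2/2)=\sum_{l\ge0}\frac{\theta^l\,\mathrm{He}_l(\xi)}{l!},\qquad \theta=\frac{\sqrt{j_0}\,R\zeta}{\sigma}.
$$

Here $\xi$ is standard normal under $\zeta=0$, and the Hermite polynomials $\mathrm{He}_l$ are orthogonal with squared norms $l!$. Our choices give $\theta^2\le c_2c_1^2L\le L/12$.

The moments of $\theta$ under $\nu_+$ and $\nu_-$ agree up to order $L$. By the Cauchy–Schwarz inequality and $l!\ge(l/3)^l$, the total variation distance for one day is at most

$$
\Big\{\sum_{l>L}\frac{(L/12)^l}{l!}\Big\}^{1/2}\le\Big\{\sum_{l>L}4^{-l}\Big\}^{1/2}\le2^{-L}\le\frac1{4n}.
$$

For $n$ days it is at most $1/4$, and Le Cam's inequality proves (b).

**Part (c).** Put $y=\min(\sigma/2,r_0)$ and $\pi=(y/r_0)^\alpha$. With probability $\pi$, let the path be constant at $y$ under one law and at $-y$ under the other. Otherwise let it be constant at $-r_0$. Both laws satisfy $(\ast)$, and their values of $T_{e_+}$ differ by $\pi$.

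The two distributions of a single record are at total variation distance at most $2\pi y\cdot0.4/\sigma\le0.4\pi$, since the standard normal density is bounded by $0.4$. The two expectations of $\widehat T^{\rm near}_{e_+}$ therefore differ by at most $0.4\pi$. One of the two biases is thus at least $0.3\pi\ge c\sigma^\alpha$ in absolute value. ∎

### D.3. Proof of Corollary 4.1

For fixed $\sigma$, the stated condition is equivalent to $r_{n,m}=O(n^{-1/2})$. It implies $m/\sqrt n\to\infty$, so $n\le m^2$ for large $n$, and Corollary 3.1 gives sufficiency.

Conversely, suppose that the minimax error is $O(n^{-1/2})$. Theorem 4.1(a) forces $m\ge c\sqrt n$. Part (b) then applies for large $n$ and gives $r_{n,m}=O(n^{-1/2})$.

If the ratio tends to infinity, Corollary 3.1 gives $\sqrt n\,\mathsf E\|\widehat T_{\hat b}-\bar T\|\to0$. The multivariate central limit theorem for $\bar T$ completes the proof. ∎

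### D.4. Proof of Proposition 4.1

Take a sufficiently small disc about the origin, and let $O$ and $O'$ be the interiors of its intersections with $e$ and $e'$. Both sets are path-connected and are mapped into themselves by $x\mapsto\beta x$ for $0<\beta\le1$. On them, $d$ is the distance to the union of the two nonnegative half-axes, so $d(\beta x)=\beta d(x)>0$.

Fix an integer $L\ge1$, and map each point to the vector of its monomials of degrees $1,\dots,L$. We claim that the convex hulls of the images of $O$ and $O'$ intersect. If they did not, a separating hyperplane would give a nonzero polynomial $P$ with $P\ge0$ on $O$ and $P\le0$ on $O'$. Write $P(x_1,x_2)=x_2^{\,l}P_1(x_1,x_2)$ with $P_1(\cdot,0)\not\equiv0$, and choose a small $x>0$ with $P_1(\pm x,0)\ne0$. Near $(x,0)$ the horizontal axis separates $O$ from $O'$, so $l$ is odd. Near $(-x,0)$ both sides of the axis lie in $O$, so $l$ is even. This contradiction proves the claim.

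There are therefore finitely supported probability measures $\nu$ on $O$ and $\nu'$ on $O'$ with equal moments up to degree $L$. Let $h_L>0$ be the minimum of $d$ over their supports, and put $\pi=\min\{1,M(\beta h_L)^\alpha\}$.

Define a trajectory law as follows. With probability $1-\pi$, the path is constant at $x_0$. With probability $\pi$, its positions at the timestamps are independent draws from $\nu$ multiplied by $\beta$, joined continuously inside $O$. Define a second law in the same way from $\nu'$ and $O'$. Under both laws, the left side of (4), with $d$ in place of $\rho$, is at most $\pi\mathbf 1\{h\ge\beta h_L\}$ for $h<d(x_0)$. Both laws thus belong to $\mathcal P'$, and their values of $T_e$ differ by $\pi$.

Expand $x\mapsto\phi_{\sigma^2}(\cdot-x)$ to order $L$ in $L^1(\mathbb R^2)$. Because the moments agree, the Gaussian mixtures generated by the rescaled $\nu$ and $\nu'$ are at total variation distance at most $C_L\beta^{L+1}$. The full data distributions are then at distance at most $nmC_L\beta^{L+1}$.

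Choose $\beta=c_L(nm)^{-1/(L+1)}$ with $c_L\le1$ small enough that this distance is at most $1/2$. Le Cam's inequality bounds the minimax error below by $\pi/4\ge c\,(nm)^{-\alpha/(L+1)}$. Taking $L+1\ge\alpha/\epsilon$ completes the proof. ∎
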